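\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\S{\mathcal{S}}
\def\P{\mathcal{P}}
\def\B{\mathcal{B}}
\def\w{\mathbf{w}}
\def\u{\mathbf{u}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\Ep{\mathrm{Epoch}_{\S}}
\def\sgn{\mathrm{sgn}}
\def\dist{\mathrm{dist}}

\begin{document}
\title{\bf How Much Can Multi-Epoch Training Help?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Qian, Li and Jin studied stochastic gradient descent (SGD) for non-convex least squares when the population risk has minimum zero and is strongly convex or satisfies the Polyak-\L ojasiewicz (PL) condition. They bounded the excess risk by $\widetilde O(1/n)$ after one pass over $n$ examples, and by $\widetilde O(1/n^2)$ after about $n$ passes. We determine how far such bounds can be improved. Let the model be $G$-Lipschitz in its $d$ parameters, let the population risk be $\mu$-strongly convex, and put $q=1-\mu/G^2$. The smallest risk that any learner can guarantee with constant probability is
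\[
q^n\exp\big(-\widetilde\Theta(1+q^{-n}/d)\big),
\]
where the tilde hides one logarithm of $n$. This is doubly exponential in $n$, whereas a single pass of a gradient method cannot beat an exponential rate. The lower bound allows unlimited computation. It is matched by multi-pass SGD with a Gaussian perturbation between epochs, which starts to profit from extra epochs when $n$ is only logarithmic in $d$. Without the perturbation, SGD can stop moving after its first epoch. Under the PL condition alone, the optimal rate is still doubly exponential in every fixed dimension.
\end{abstract}

\section{Introduction}
Given a training set $\S=\{\z_1,\dots,\z_n\}$ drawn independently from a distribution $\P$, a model is usually fitted by running stochastic gradient descent (SGD),
\begin{align}\label{eq:sgd}
\w\leftarrow\w-\eta\nabla\ell(\w;\z_i),
\end{align}
for several passes, or epochs, over $\S$. The output $\widehat\w$ is judged by its {\bf excess risk} $F(\widehat\w)-\min F$, where $F(\w):=\E_{\z\sim\P}[\ell(\w;\z)]$. Only the first epoch supplies unbiased gradients of $F$. Afterwards the iterate depends on the examples, and it is unclear what they can still teach.

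\citet{xu} examined this issue for the squared loss of a non-linear model whose gradient is bounded by $G$, assuming that $F$ is smooth and has minimum zero. They gave the bound $\widetilde O(1/n)$ for the first epoch and $\widetilde O(1/n^2)$ after about $n$ epochs, at which point their bound stops improving. They treat strongly convex $F$, and also $F$ satisfying the Polyak-\L ojasiewicz (PL) condition together with a sparsity hypothesis on the training residuals.

These rates leave room. When the minimum is zero, one pass with a constant learning rate already converges exponentially \citep{strohmer,needell,bassily,gower}. In expectation this is optimal, because an exponentially rare training set can be uninformative; see \citet{chadha} for lower bounds under interpolation. That argument says nothing about a typical training set. The PL lower bounds of \citet{yue} and \citet{masiha} count gradient queries, so they do not limit a learner that reuses its examples freely. Data reuse is known to help in particular models, such as hard linear regression problems \citep{pillaud} and single-index models \citep{kovacevic}. General analyses through uniform convergence of gradients need $n$ to exceed the dimension $d$ \citep{mei}, as does the strongly convex result of \citet{xu}. In high dimension, reuse can cause overfitting even for convex losses \citep{amir,vansover}. This leaves the following question:
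\begin{center}
\bf How small can the risk be made with $n$ examples and any number of epochs?
\end{center}

We answer it for $\mu$-strongly convex $F$, up to one logarithm in an exponent. The individual losses may be non-convex. With $q=1-\mu/G^2$, the first epoch gives the known rate $q^n$. Later epochs can multiply it by about $\exp(-q^{-n}/d)$, and no learner can do better. Thus the limit of improvement is doubly exponential, reaching it takes exponentially many epochs, and the gain begins at $n\approx(G^2/\mu)\log d$. We know of no earlier upper or lower bound of this form.

The lower bound hides the minimizer in a tree of nested intervals. Each example reveals each turn with probability about $\mu/G^2$, and shows a convincing false minimizer when it does not. Eventually all $n$ examples miss the same turn. The upper bound combines ideas from other areas. Perturbing an accurate answer so that its source of randomness can be reused goes back to \citet{saks}, and noise plays a related role in adaptive data analysis \citep{dwork}. \citet{feldman} insert geometrically decreasing Gaussian noise between phases of SGD, on disjoint data, for privacy. Our change of measure is the one used to analyze diffusion samplers \citep{chen}, with an epoch of SGD in the role of the denoiser.

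\section{Preliminaries and Notations}
For an example $\z=(\x,y)$ and a model $f$ with parameters $\w\in\R^d$, the loss is
\[
\ell(\w;\z):=\tfrac12\big(f(\w;\x)-y\big)^2 .
\]
Norms are Euclidean, logarithms are natural, and $C$ denotes universal constants. Training starts from $\w_0=0$.

\begin{ass}\label{ass}
There are positive constants $G,L,R$ such that:
\begin{itemize}
\item[(i)] for every $\z$, the map $f(\cdot;\x)$ is $G$-Lipschitz and $\ell(\cdot;\z)$ is continuously differentiable;
\item[(ii)] $\nabla F$ is $L$-Lipschitz;
\item[(iii)] $F(\w_*)=0$ for some $\w_*$ with $\|\w_*\|\le R$.
\end{itemize}
\end{ass}
By (iii), the excess risk is $F$ itself and $f(\w_*;\x)=y$ almost surely. Hence $\|\nabla\ell(\w;\z)\|\le G|f(\w;\x)-y|\le G^2\|\w-\w_*\|$, which gives
\begin{align}\label{eq:basic}
\E[\nabla\ell(\w;\z)]=\nabla F(\w),\qquad \E\|\nabla\ell(\w;\z)\|^2\le 2G^2F(\w),\qquad F(\w)\le\tfrac12G^2\|\w-\w_*\|^2 .
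\end{align}

\begin{definition}[Strong convexity]
$F$ is $\mu$-strongly convex if $F(\w)-\frac\mu2\|\w\|^2$ is convex.
\end{definition}
\begin{definition}[PL condition]
$F$ is $\mu$-PL if $\|\nabla F(\w)\|^2\ge2\mu(F(\w)-\min F)$ for all $\w$.
\end{definition}
The first property implies the second, so lower bounds under strong convexity also hold under the PL condition. Throughout we write
\[
\kappa:=G^2/\mu,\qquad q:=1-1/\kappa,
\]
and we assume $\kappa\ge2$ and $L\ge2\mu$.

This setting differs from that of \citet{xu} in three ways. We do not impose their sparsity hypothesis on the SGD trajectory. We omit their uniform bound on $|y|+|f|$, which cannot hold on all of $\R^d$ when $F$ is strongly convex; our examples have $y=0$ and $|f|\le G(\|\w\|+R)$. Finally, (i) lets $f$ have a kink where the residual vanishes. Without this freedom, expanding $F$ at $\w_*$ gives $\mu d\le\E\|\nabla f(\w_*;\x)\|^2\le G^2$, so strong convexity would force $d\le\kappa$.

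A \emph{learner} is any randomized rule that maps the model $f$, the constants above and $\S$ to a point $\widehat\w$. It \emph{uses $T$ evaluations} if it accesses $\S$ only through $T$ adaptively chosen pairs $(i,\w)$, receiving $f(\w;\x_i)-y_i$ and $\nabla\ell(\w;\z_i)$ each time. So $K$ epochs of a gradient method use $Kn$ evaluations.

\section{Main Results}\label{sec:main}
We begin with a limited number of epochs, then remove that limit, and then give a matching algorithm. Upper bounds under the PL condition are in the Appendix.

The first result shows that one epoch cannot beat an exponential rate, even in dimension one and even on a typical training set.

\begin{thm}[Finitely Many Epochs]\label{thm:few}
For all $n,d,T\ge1$ and every learner that uses $T$ evaluations, there is a problem satisfying Assumption~\ref{ass}, with $F$ $\mu$-strongly convex, such that with probability at least $0.9$,
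\[
F(\widehat\w)\ge\mu R^2\exp\big(-C(1+T/\kappa)\big).
\]
\end{thm}

Our main lower bound allows the learner to inspect each loss function in its entirety.

\begin{thm}[Any Number of Epochs]\label{thm:any}
For all $n,d\ge1$ and every learner, there is a problem satisfying Assumption~\ref{ass}, with $F$ $\mu$-strongly convex, such that with probability at least $0.9$,
\begin{align}\label{eq:lower}
F(\widehat\w)\ge\mu R^2\,q^n\exp\left(-C\Big(1+\frac{q^{-n}}{d}\Big)\log\Big(2+\frac n\kappa\Big)\right).
\end{align}
\end{thm}

{\bf Remark.} In both theorems, $F$ has condition number at most $2$, and every individual loss is $C^\infty$ with a $CG^2$-Lipschitz gradient. For $d=1$ the model is also $C^\infty$, although its second derivative is not bounded uniformly in $n$ and $T$. Adding unused coordinates gives PL examples with $C^\infty$ models in every dimension, for which (\ref{eq:lower}) holds with $d$ replaced by $1$.

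\medskip
We turn to the algorithm. Let $\Ep(\w)$ be the result of applying (\ref{eq:sgd}) for $i=1,\dots,n$, starting from $\w$. \emph{Perturbed multi-pass SGD} with $K$ epochs computes
\begin{align}\label{eq:alg}
\w_k=\Ep(\w_{k-1})+\sigma_k\g_k\quad(1\le k<K),\qquad \widehat\w=\Ep(\w_{K-1}),
\end{align}
where the $\g_k$ are independent standard Gaussian vectors.

\begin{thm}[Perturbed Multi-Pass SGD]\label{thm:upper}
Suppose Assumption~\ref{ass} holds and $F$ is $\mu$-strongly convex. Let $\delta\in(0,1)$, $\eta=1/G^2$, $\beta=Kdq^n/\delta^2$ and $\sigma_k^2=\beta^kR^2/d$. With probability at least $1-\delta$,
\begin{align}\label{eq:upperK}
F(\widehat\w)\le\frac{LR^2}{\delta}\,q^{Kn}\Big(\frac{Kd}{\delta^2}\Big)^{K-1}.
\end{align}
For $K=\max\{1,\lfloor\delta^2q^{-n}/(ed)\rfloor\}$ this gives
\begin{align}\label{eq:upper}
F(\widehat\w)\le\frac{LR^2}{\delta}\,q^n\exp\Big(2-\frac{\delta^2q^{-n}}{ed}\Big).
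\end{align}
\end{thm}

{\bf Remark.} With $Kn$ fresh examples, SGD has the rate $q^{Kn}$. By (\ref{eq:upperK}), each repeated epoch is therefore worth at least $n-\kappa\log(Kd/\delta^2)$ fresh examples. For $K\le\delta^2q^{-n/2}/d$ the rate is $\exp(-\Omega(Kn/\kappa))$, which is optimal by Theorem~\ref{thm:few}. The gain runs out after roughly $q^{-n}/d$ epochs. Theorem~\ref{thm:any} shows that, up to its logarithmic factor, the information in the data runs out at the same point.

\medskip
The two bounds determine the sample complexity, including its leading constant.

\begin{cor}\label{cor}
Fix $G,L,\mu,R$. Let $n_*(\epsilon,d)$ be the least $n$ for which some learner attains $F(\widehat\w)\le\epsilon$ with probability at least $1/2$ on every $d$-dimensional problem satisfying Assumption~\ref{ass} with $F$ $\mu$-strongly convex. As $\epsilon\to0$, uniformly in $d$,
\[
n_*(\epsilon,d)=(1+o(1))\,\frac{\min\{\log(1/\epsilon),\ \log d+\log\log(1/\epsilon)\}}{\log(1/q)} .
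\]
\end{cor}

Finally, the perturbation in (\ref{eq:alg}) cannot simply be dropped.

\begin{thm}[Unperturbed SGD]\label{thm:freeze}
For every $n$ and $0<\eta<1/\mu$, there is a one-dimensional problem satisfying Assumption~\ref{ass}, with a $C^\infty$ model and $F(w)=\frac\mu2(w-w_*)^2$, that has the following property. After one epoch with learning rate $\eta$, the gradients of all training losses vanish, and the risk is within a factor $2$ of $\frac12\mu R^2(1-\eta\mu)^{2n}$.
\end{thm}

{\bf Remark.} Later epochs then leave the iterate fixed, whatever their order and learning rates. The first-epoch rate of \citet{xu} has the form $\eta=\log(cn)/(\mu n)$, for which this risk is $\Theta(1/n^2)$. Under Assumption~\ref{ass}, their exponent $2$ therefore cannot be improved for their own algorithm.

\section{Proofs}
Theorems~\ref{thm:few} and~\ref{thm:any} share one construction, which we give first.

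\subsection{The hard instances}
Fix $0<\zeta\le1/10$ and $0<p\le1$. Put $\tau=\zeta^4$, $a=\tau^2$, $b=\tau^4$ and $I_\pm=[\pm a-b,\pm a+b]$.

\paragraph{Two auxiliary functions.}
There is a $C^\infty$ function $\alpha:[0,\infty)\to[0,\pi/2]$, equal to $0$ on $[0,\tau]$ and to $\pi/2$ on $[1,\infty)$, with
\begin{align}\label{eq:alpha}
0\le t\alpha'(t)\le\tfrac12\cos\alpha(t)+\zeta,\qquad |t^2\alpha''(t)|\le C .
\end{align}
To see this, let $J=\int_0^{\pi/2}(\frac12\cos v+\zeta)^{-1}dv$. Since $1-2v/\pi\le\cos v\le1$, we have $2\le J\le\pi\log(1+\frac1{2\zeta})\le\log(1/\tau)-1$. Choose a smooth $\chi:\R\to[0,1]$ supported in $(\log\tau,0)$, with $|\chi'|\le C$ and $\int\chi=J$. Then solve $t\alpha'=\chi(\log t)(\frac12\cos\alpha+\zeta)$ with $\alpha(\tau)=0$.

Next fix a smooth $\omega:\R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$, with $|\omega'|,|\omega''|\le100$. For a sign $s$, let $\phi_s(w)=w-sa\,\omega(w/\tau)$. This function equals $w-sa$ for $|w|\le\tau/2$ and equals $w$ for $|w|\ge\tau$. It satisfies
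\begin{align}\label{eq:phi}
|\phi_s'-1|\le100\tau\le\zeta,\qquad|\phi_s\phi_s''|\le200\tau\le\zeta .
\end{align}

\paragraph{The recursion.}
Suppose that $g_+(w)=g_-(w)=w$ for $|w|\ge1$. Define $A_\pm g_\pm(w):=b\,g_\pm((w\mp a)/b)$, which equals $w\mp a$ outside $I_\pm$. Define also
\[
\B[g_+,g_-](w):=w\sin\alpha(|w|)+\sum_{\pm}\cos\alpha\big(|w\mp a|/\tau^3\big)\,A_\pm g_\pm(w).
\]
The three terms are supported in the disjoint sets $\{|w|\ge\tau\}$ and $\{|w\mp a|\le\tau^3\}$. On $I_\pm$, the sum equals $A_\pm g_\pm$.

Take a complete binary tree of depth $k$ whose children are labelled by signs. Every internal node has a \emph{pointer} to one of its children. The pointers specify the distribution, and following them from the root gives the \emph{true path}. To draw an example, we give every internal node an independent Bernoulli$(p)$ \emph{bit}.

We now define a function $\Phi$, which depends on the pointers, and a random function $r$, which also depends on the bits. For $k=0$, let $\Phi(w)=r(w)=w$. For $k\ge1$, let $s$ and $\xi$ be the pointer and the bit at the root, and let $\Phi_\pm,r_\pm$ be the functions of the two subtrees. Put $\Psi=\B[\Phi_+,\Phi_-]$ and
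\[
\Phi=\begin{cases}A_s\Phi_s&\text{on }I_s,\\ \phi_s&\text{off }I_s,\end{cases}
\qquad
r=\begin{cases}
\B[r_+,r_-]&\text{if }\xi=0,\\
A_sr_s&\text{on }I_s,\text{ if }\xi=1,\\
\sgn(\phi_s)\sqrt{(\phi_s^2-(1-p)\Psi^2)/p}&\text{off }I_s,\text{ if }\xi=1.
\end{cases}
\]
An example with $\xi=0$ treats the two subtrees alike. An example with $\xi=1$ corrects the mean of $r^2$, and does so without using the pointers in the subtree that $s$ selects.

Give the root the interval $[-1,1]$. Give the nodes of the two subtrees the images of their own intervals under $w\mapsto\pm a+bw$. The nodes whose intervals contain a given point form a chain. Centers of distinct leaf intervals are at least $2(a-b)b^{k-1}>2b^k$ apart.

\begin{lem}\label{lem:tree}
For every depth and all pointers and bits:
\begin{itemize}
\item[(a)] $\Phi$ and $r$ are $C^\infty$ and equal $w$ for $|w|\ge1$;
\item[(b)] $|\Phi'-1|\le\zeta$, $|\Phi\Phi''|\le\zeta$, and $\Phi$ vanishes at the center of the true leaf's interval;
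\item[(c)] $\E[r(w)^2]=\Phi(w)^2$ for all $w$, where the expectation is over the bits;
\item[(d)] $|r'|\le(1+\zeta)/\sqrt p$ and $|(r^2)''|\le C/p$.
\end{itemize}
\end{lem}

\begin{proof}
We use induction on the depth; depth zero is immediate. The maps $A_\pm$ preserve bounds on $g'$, $gg''$ and $(g^2)''$. The two formulas for $\Phi$ agree on $[-\tau/2,\tau/2]\setminus I_s$, so the claims about $\Phi$ follow from (\ref{eq:phi}). Below, $t$ denotes the argument of $\alpha$.

Suppose $\xi=0$. Then (a) is clear, and on $I_\pm$ the bound on $r'$ is inherited. Elsewhere $r'$ is zero or one of
\[
\cos\alpha-t\alpha'\sin\alpha\in[-1,1],\qquad
0\le\sin\alpha+t\alpha'\cos\alpha\le\sin\alpha+\tfrac12\cos^2\alpha+\zeta\le1+\zeta .
\]

Suppose $\xi=1$. Let $m(v)=\sqrt{1-(1-p)\cos^2v}$ on $[0,\pi/2]$. Then $m(0)=\sqrt p$ and $\sin v\le m(v)\le1$, so $0\le m'(v)\le(1-p)\cos v$. On $I_s$ the bound on $r'$ is inherited. Off $I_s$ there are four regions.
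\begin{enumerate}
\item If $|w|\ge\tau$, then $\sqrt p\,r=w\,m(\pi/2-\alpha)$. Its derivative is $m-t\alpha'm'\in[-1,1]$. For $|w|\ge1$ we get $r=w$.
\item If $b<|w-sa|\le\tau^3$, then $\sqrt p\,r=(w-sa)\,m(\alpha)$. By (\ref{eq:alpha}), its derivative satisfies
\[
0\le m+t\alpha'm'\le m+\tfrac12(1-m^2)+\zeta\le1+\zeta .
\]
\item If $|w+sa|\le\tau^3$, then $\phi_s'=1$ and $|\phi_s|\ge a$. The function $\Phi_{-s}$ is increasing and maps $[-1,1]$ onto itself, so $|\Psi|\le\tau^3$. Also $|\Psi'|\le2$, by (b) and the computation for $\xi=0$. Thus $v=\Psi/\phi_s$ has $|v|\le\tau$, and
\[
\sqrt p\,|r'|=\frac{|1-(1-p)v\Psi'|}{\sqrt{1-(1-p)v^2}}\le\frac{1+2\tau}{\sqrt{1-\tau^2}}\le1+\zeta .
\]
\item Elsewhere $\Psi=0$ and $\sqrt p\,r=\phi_s$, so (\ref{eq:phi}) applies.
\end{enumerate}
In all four regions $|\Psi|\le|\phi_s|$ and $\phi_s\neq0$. Hence the radicand is positive and $r$ is smooth off $I_s$. On the neighborhood $\{|w-sa|<\tau^3\}$ of $I_s$ we have $r=A_sr_s\cdot m(\alpha)/\sqrt p$, which is smooth too. This proves (a) and the first part of (d).

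We have $|(\Psi^2)''|\le C$, by (b) on $I_\pm$ and by (\ref{eq:alpha}) elsewhere. On each piece of its definition, $r^2$ equals $(A_\pm r_\pm)^2$, $\Psi^2$ or $(\phi_s^2-(1-p)\Psi^2)/p$. This gives the second part of (d), with a constant independent of the depth.

For (c), note that $r=A_sr_s$ on $I_s$ for both values of $\xi$. Off $I_s$, the disjoint supports in $\B$ give $\E[r^2\mid\xi=0]=\Psi^2$. Hence $\E[r^2]=(1-p)\Psi^2+\phi_s^2-(1-p)\Psi^2=\Phi^2$ there.
\end{proof}

\paragraph{The learning problem.}
Let $1\le d_0\le d$, $h=R/\sqrt{d_0}$ and $p=(1+8\zeta)/\kappa\le0.9$. Attach a tree of depth $k$ to each of the first $d_0$ coordinates, and a tree of depth zero to the others. An example has $y=0$, and its input $\x=(r_1,\dots,r_d)$ lists independently drawn functions, one for each tree. The model is
\[
f(\w;\x)=h\sqrt{\frac{\mu}{1-3\zeta}}\;\Big(\sum_{j=1}^dr_j(w_j/h)^2\Big)^{1/2}.
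\]
For $d=1$ we replace the last factor by $r_1(w_1/h)$, which gives the same loss. There are finitely many possible inputs, and the model does not depend on the pointers.

Since $(1+\zeta)^2\le(1+8\zeta)(1-3\zeta)$, Lemma~\ref{lem:tree}(d) shows that $f$ is $G$-Lipschitz and that each loss has a $CG^2$-Lipschitz gradient. By (c),
\[
F(\w)=\frac{\mu h^2}{2(1-3\zeta)}\sum_{j=1}^d\Phi_j(w_j/h)^2 .
\]
By (b), $(\Phi_j^2/2)''\in[1-3\zeta,1+4\zeta]$, so $\mu I\preceq\nabla^2F\preceq2\mu I$. Moreover $F(\w_*)=0$, where $\w_*/h$ lists the centers of the true leaves, and $\|\w_*\|\le h\sqrt{d_0}=R$. Thus Assumption~\ref{ass} holds for every choice of pointers.

\paragraph{What the learner can know.}
Draw all pointers independently and uniformly. It suffices to prove the lower bounds on average over this draw. To \emph{light} a node means to reveal its pointer, and then all pointers in the subtree of the child to which it does not point. A pointer on a true path is revealed only if its own node is lit. The construction has the following locality property.
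\begin{quote}
$(\ast)$ Reveal the bits of an example at the internal nodes whose intervals contain $w$, and light those with bit $1$. The revealed variables determine $r(w)$ and $r'(w)$.
\end{quote}
This follows by induction. If $\xi=0$, then $r$ equals $A_\pm r_\pm$ on $I_\pm$ and is a fixed function elsewhere. If $\xi=1$, then $r$ equals $A_sr_s$ on $I_s$, and elsewhere it depends only on $s$ and $\Phi_{-s}$.

\begin{lem}\label{lem:guess}
Consider a process that reveals bits and lights nodes. Suppose that its choices, and the output $\widehat\w$, depend only on what has been revealed and on independent randomness. Let $U$ be the final number of unlit internal nodes on the true paths. Then
\[
\Pr\Big[F(\widehat\w)<\frac{\mu R^2b^{2k}}{2d_0}\Big]\le\Pr[U<5]+\frac1{32}.
\]
\end{lem}

\begin{proof}
By strong convexity, the event on the left implies $\|\widehat\w-\w_*\|<hb^k$. Rounding each $\widehat w_j/h$ to the nearest leaf center then identifies all the true paths. Conditionally on the history of the process, the unrevealed pointers are independent and uniform. So if the guessed paths contain at least five unrevealed pointers, the guess is correct with conditional probability at most $2^{-5}$. If they contain fewer and the guess is correct, then $U<5$.
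\end{proof}

\subsection{Proof of Theorem~\ref{thm:few}}
Take $d_0=1$, $\zeta=1/10$ and $k=5+\lceil80T/\kappa\rceil$. Note that $p\le2/\kappa$. When the learner asks for $(i,\w)$, reveal what $(\ast)$ prescribes for example $i$ at $w_1/h$. This determines the answer.

Condition on the history before a query. Let $v_1,v_2,\dots$ be the nodes of the queried chain whose pointers are unrevealed, listed from the top. The node $v_j$ lies on the true path with probability at most $2^{-(j-1)}$. Independently, its bit in example $i$ is $1$ with probability at most $p$: if that bit was revealed earlier, it must be $0$, because $v_j$ is unlit. Each query therefore lights at most $2p$ new nodes of the true path in expectation.

It follows that $\E[k-U]\le4T/\kappa$, and Markov's inequality gives $\Pr[U<5]\le1/20$. By Lemma~\ref{lem:guess}, we have $F(\widehat\w)\ge\frac12\mu R^2\,10^{-32k}$ with probability at least $0.9$. \qed

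\subsection{Proof of Theorem~\ref{thm:any}}
Take
\[
\zeta=\frac1{32(1+n/\kappa)},\qquad d_0=\min\{d,\lfloor q^{-n}\rfloor\},\qquad k=\Big\lceil\frac{100q^{-n}}{d_0}\Big\rceil\le201+\frac{100q^{-n}}d .
\]
Reveal all bits of all $n$ examples, and light every node at which some example has bit $1$. By $(\ast)$, this determines the whole training set, so Lemma~\ref{lem:guess} applies to every learner.

The true paths are independent of the bits. Hence $U$ is binomial, with $kd_0$ trials and success probability
\[
(1-p)^n=q^n\Big(1-\frac{8\zeta}{\kappa-1}\Big)^n\ge q^n\Big(1-\frac{16\zeta n}{\kappa}\Big)\ge\frac{q^n}2 .
\]
Thus $\E[U]\ge50$, and Chebyshev's inequality gives $\Pr[U<5]\le50/45^2<0.03$. With probability at least $0.9$ we obtain
\[
F(\widehat\w)\ge\frac{\mu R^2b^{2k}}{2d_0}\ge\frac12\mu R^2q^n\zeta^{32k},
\]
which implies (\ref{eq:lower}). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
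We start with the standard one-step estimate. Strong convexity gives $\langle\nabla F(\w),\w-\w_*\rangle\ge F(\w)+\frac\mu2\|\w-\w_*\|^2$. For a fresh example $\z$, (\ref{eq:basic}) and $\eta=1/G^2$ then give
\[
\E\|\w-\eta\nabla\ell(\w;\z)-\w_*\|^2\le(1-\eta\mu)\|\w-\w_*\|^2-2\eta(1-\eta G^2)F(\w)=q\|\w-\w_*\|^2 .
\]
Consequently, with $\rho=q^n$,
\begin{align}\label{eq:contract}
\E\|\Ep(\w)-\w_*\|^2\le\rho\,\E\|\w-\w_*\|^2\qquad\text{whenever $\w$ is independent of $\S$.}
\end{align}

The iterates of (\ref{eq:alg}) depend on $\S$, so we compare them with iterates that do not. Let $P$ be the law of $(\S,\w_1,\dots,\w_{K-1})$ under (\ref{eq:alg}). Let $Q$ be its law when instead $\w_k=\w_*+\sigma_k\g_k$ for $k\ge1$. Under $Q$, every $\w_k$, including $\w_0=0$, is independent of $\S$ and satisfies $\E_Q\|\w_k-\w_*\|^2\le\beta^kR^2$. Therefore
\[
\mathrm{KL}(Q\,\|\,P)\overset{(a)}{=}\sum_{k=1}^{K-1}\frac{\E_Q\|\Ep(\w_{k-1})-\w_*\|^2}{2\sigma_k^2}
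\overset{(b)}{\le}\frac{Kd\rho}{2\beta}=\frac{\delta^2}2 .
\]
Here (a) is the chain rule, applied to Gaussian transitions with equal covariances. Step (b) uses (\ref{eq:contract}), which applies because the expectation is under $Q$. By Pinsker's inequality, the total variation distance between $P$ and $Q$ is at most $\delta/2$.

Under $Q$, (\ref{eq:contract}) and Markov's inequality show that
\[
\|\Ep(\w_{K-1})-\w_*\|^2\le2\rho\beta^{K-1}R^2/\delta
\]
with probability at least $1-\delta/2$. Under $P$, the same event has probability at least $1-\delta$. Since $F(\w)\le\frac L2\|\w-\w_*\|^2$, this proves (\ref{eq:upperK}). For the stated choice of $K$, either $K=1$ or $\beta\le1/e$. In both cases $\beta^{K-1}\le e^{1-K}\le\exp(2-\delta^2/(ed\rho))$, which gives (\ref{eq:upper}). \qed

\subsection{Proof of Corollary~\ref{cor}}
Write $H=\log(1/\epsilon)$, $\nu=n\log(1/q)\ge n/\kappa$ and $M=\min\{H,\log(dH)\}\ge\log H$. By (\ref{eq:upper}) with $\delta=1/2$, it suffices to take $\nu=M+O(1)$.

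Conversely, fix $c\in(0,1)$ and suppose that $\nu\le(1-c)M$. Then $q^{-n}/d\le He^{-cM}\le H^{1-c}$. By Theorem~\ref{thm:any}, on some problem and with probability at least $0.9$,
\[
\log\frac1{F(\widehat\w)}\le(1-c)H+C(1+H^{1-c})\log(2+H)+O(1).
\]
The right side is less than $H$ for large $H$, uniformly in $d$. \qed

\subsection{Proof of Theorem~\ref{thm:freeze}}
We let the iterate encode the training set, as in \citet{amir} and \citet{vansover}. After an affine change of variable and a rescaling, we may assume that $\mu=R=1$, that $w_*=0$, and that SGD starts at $1$. Then $G\ge\sqrt2$ and $0<\eta<1$.

Let $z$ be uniform on $\{1,\dots,100n\}$. Choose numbers $a_z\in[0.99,1.01]$ with mean $1$, so close to $1$ that $1-\eta a_z>0$ and $((1-\eta a_z)/(1-\eta))^{2n}\in[\frac12,2]$. We also require the numbers $\log(1-\eta a_z)$ to be linearly independent over $\mathbb Q$. Almost every choice has this property, since a nontrivial rational combination is a nonconstant analytic function on the hyperplane of mean $1$. As $M$ ranges over multisets of at most $n$ examples, the points $e_M=\prod_{z\in M}(1-\eta a_z)$ are then positive and distinct.

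For $|M|=n$, choose a smooth function $h_M$ with $h_M'(e_M)=1$ and $-0.1\le h_M'\le1$, supported in a small interval around $e_M$. Take these intervals disjoint, and let them contain neither $0$ nor any other point $e_{M'}$. Put $c_{z,M}=-a_z$ for $z\in M$. For all other $z$, let $c_{z,M}$ be the constant in $[0,0.02]$ that makes $\sum_zc_{z,M}=0$. Define
\[
\ell(w;z)=\tfrac12a_zw^2+\sum_{|M|=n}c_{z,M}\,e_M\,h_M(w),\qquad f(w;z)=\sgn(w)\sqrt{2\ell(w;z)},\qquad y=0 .
\]
Then $F(w)=w^2/2$. Outside the small intervals, $f=\sqrt{a_z}\,w$. On the interval around $e_M$, we have $f'=(a_z+c_{z,M}h_M')/\sqrt{a_z}+o(1)$ as its length tends to zero. So for short enough intervals, $f$ is smooth and $|f'|\le1.2\le G$.

After $t\le n$ steps, the iterate is $e_M$, where $M$ is the multiset of the first $t$ examples. For $t=n$ and $z\in M$ we get $\ell'(e_M;z)=a_ze_M-a_ze_M=0$. The risk $e_M^2/2$ is within a factor $2$ of $\frac12(1-\eta)^{2n}$. \qed

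\section{Conclusions}
For non-convex least squares with a strongly convex population risk of minimum zero, repeated epochs improve the best constant-probability rate from exponential to doubly exponential in $n$. Perturbed multi-pass SGD attains the optimal sample complexity, including its leading constant. Two gaps remain. The exponents in (\ref{eq:lower}) and (\ref{eq:upper}) differ by a factor $\log(2+n/\kappa)$. Under the PL condition alone, the Appendix shows that the rate is still doubly exponential, but our bounds do not match in their dependence on $d$ and $L$.

\begin{thebibliography}{99}
\bibitem[Amir et al.(2021)]{amir} I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.
\bibitem[Bassily et al.(2018)]{bassily} R. Bassily, M. Belkin, and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.
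\bibitem[Chadha et al.(2022)]{chadha} K. Chadha, G. Cheng, and J. Duchi. Accelerated, optimal and parallel: Some results on model-based stochastic optimization. \emph{ICML}, 2022.
\bibitem[Chen et al.(2023)]{chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.
\bibitem[Dwork et al.(2015)]{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem[Feldman et al.(2020)]{feldman} V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.
\bibitem[Gower et al.(2021)]{gower} R. Gower, O. Sebbouh, and N. Loizou. SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. \emph{AISTATS}, 2021.
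\bibitem[Impagliazzo et al.(2022)]{impagliazzo} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[Karimi et al.(2016)]{karimi} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem[Kova\v{c}evi\'c et al.(2026)]{kovacevic} F. Kova\v{c}evi\'c, H. C. Ji, D. Wu, M. Soltanolkotabi, and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning. arXiv:2602.02431, 2026.
\bibitem[Masiha et al.(2026)]{masiha} S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak-\L ojasiewicz conditions. arXiv:2606.28278, 2026.
\bibitem[Mei et al.(2018)]{mei} S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 46, 2018.
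\bibitem[Needell et al.(2016)]{needell} D. Needell, N. Srebro, and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. \emph{Mathematical Programming}, 155, 2016.
\bibitem[Pillaud-Vivien et al.(2018)]{pillaud} L. Pillaud-Vivien, A. Rudi, and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. \emph{NeurIPS}, 2018.
\bibitem[Saks and Zhou(1999)]{saks} M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{Journal of Computer and System Sciences}, 58, 1999.
\bibitem[Strohmer and Vershynin(2009)]{strohmer} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications}, 15, 2009.
\bibitem[Vansover-Hager et al.(2025)]{vansover} S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. \emph{ICML}, 2025.
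\bibitem[Xu et al.(2021)]{xu} Y. Xu, Q. Qian, H. Li, and R. Jin. Why does multi-epoch training help? arXiv:2105.06015, 2021.
\bibitem[Yue et al.(2023)]{yue} P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-\L ojasiewicz functions. \emph{COLT}, 2023.
\end{thebibliography}

\appendix
\section{Results for the PL Condition}
Theorems~\ref{thm:few} and~\ref{thm:any} already apply to the PL class. Here we give the upper bounds. Let $W_*=\{\w:F(\w)=0\}$ and $D(\w)=\dist(\w,W_*)$. We use one known fact: a smooth $\mu$-PL function with minimum zero satisfies
\begin{align}\label{eq:qg}
F(\w)\ge\tfrac\mu2D(\w)^2\qquad\text{for all }\w
\end{align}
\citep[Theorem~2 and its proof]{karimi}.

\begin{thm}[Unique Minimizer]\label{thm:unique}
Suppose Assumption~\ref{ass} holds, $F$ is $\mu$-PL and $W_*=\{\w_*\}$. Then Theorem~\ref{thm:upper} holds with $\eta=1/(\kappa L)$ and with $q^n$ replaced throughout by $\rho=\kappa\,(1-\mu/(\kappa L))^n$.
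\end{thm}

When there are many minimizers, the one that SGD approaches can depend on the data. We then use a different learner, which is not computationally efficient.

\begin{thm}[Any Set of Minimizers]\label{thm:pl}
Let $K\ge1$, $\delta\in(0,1)$ and $n\ge C\kappa d\log(2K\kappa d/\delta)$. There is a learner such that, whenever Assumption~\ref{ass} holds and $F$ is $\mu$-PL, with probability at least $1-\delta$,
\[
F(\widehat\w)\le dG^2R^2e^{-K/2}.
\]
\end{thm}
Here $K$ may be exponentially large in $n$. Together with Theorem~\ref{thm:any}, this shows that the optimal constant-probability risk in the PL class is $\exp(-e^{\Theta(n)})$ when the other parameters are fixed.

\subsection{Proof of Theorem~\ref{thm:unique}}
By smoothness, (\ref{eq:basic}) and the PL condition, a step on a fresh example multiplies the expected risk by at most $1-2\eta\mu+\eta^2LG^2=1-\mu/(\kappa L)$. Converting between risk and squared distance with (\ref{eq:basic}) and (\ref{eq:qg}) gives (\ref{eq:contract}) with the stated $\rho$. The rest of the proof of Theorem~\ref{thm:upper} uses only (\ref{eq:contract}) and smoothness. \qed

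\subsection{Proof of Theorem~\ref{thm:pl}}
Let $\widehat D(\w)=\max_i|f(\w;\x_i)-y_i|/G$. Almost surely every residual vanishes on a countable dense subset of $W_*$, hence on $W_*$. So $\widehat D\le D$ everywhere. For fixed $\w$, the squared residual is at most $G^2D(\w)^2$, and by (\ref{eq:qg}) its mean is at least $\mu D(\w)^2$. It is therefore at least $\mu D(\w)^2/2$ with probability at least $1/(2\kappa)$. Consequently
\begin{align}\label{eq:good}
\Pr\big[D(\w)>\sqrt{2\kappa}\,\widehat D(\w)\big]\le e^{-n/(2\kappa)}\qquad\text{for each fixed }\w .
\end{align}

We first describe an ideal search that knows $W_*$ and does not use $\S$. Its thresholds are random, as in \citet{saks} and \citet{impagliazzo}. Round $k=0,\dots,K-1$ begins with a closed cube of side $a_k=2R(3/4)^k$ that meets $W_*$. The first cube is $[-R,R]^d$. For $j=1,\dots,d$, do the following.
\begin{enumerate}
\item Bisect the current box along coordinate $j$.
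\item Draw $u$ uniformly from $[0,a_k/(8d)]$, and move every face of the first half outward by $u$.
\item If this enlarged half meets $W_*$, keep it. Otherwise keep the second half.
\end{enumerate}
The current box always meets $W_*$. At the end of the round, each side is at most $a_k/2+a_k/4$, so we can enclose the box in a concentric cube of side $a_{k+1}$. The center of the last cube has $D\le\sqrt dR(3/4)^K$, and hence risk at most $dG^2R^2e^{-K/2}$.

The learner runs the same search with a different test in step 3. Put $h=\delta a_k/(16Kd^2\sqrt{2\kappa})$. Take a grid in the enlarged half such that every point of that half is within distance $h$ of a grid point. At most $(CK\kappa d^3/\delta)^d$ grid points are needed. The learner keeps the enlarged half if some grid point has $\widehat D\le h$.

Couple the two searches by using the same values of $u$. The grids along the ideal search are independent of $\S$. By (\ref{eq:good}) and the assumption on $n$, all their points satisfy $D\le\sqrt{2\kappa}\,\widehat D$ with probability at least $1-\delta/2$. Assume this event.

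If the enlarged half meets $W_*$, the learner's test passes because $\widehat D\le D$. If the test passes, the enlarged half is within $\sqrt{2\kappa}\,h$ of $W_*$. So the two tests can differ only if $u\in[u_*-\sqrt{2\kappa}\,h,u_*)$, where $u_*$ is the $\ell_\infty$ distance from the unenlarged half to $W_*$. At each of the $Kd$ steps of the ideal search, this has probability at most $8d\sqrt{2\kappa}\,h/a_k=\delta/(2Kd)$. Hence the two searches coincide with probability at least $1-\delta$. \qed

\end{document}
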